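# Gaussian Process Planning in Quasi-Polynomial Time: Tight Bounds on the Cost of a Long Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, Low, and Jaillet (2016) showed how to compute a nonmyopic adaptive *Gaussian process planning* (GPP) policy that loses at most $\epsilon$ in expected total rewards over $H$ stages. Their algorithm takes time exponential in $H$. This paper obtains the same guarantee in quasi-polynomial time. For the squared exponential covariance function on a bounded region of $\mathbb R^p$, our deterministic algorithm takes time polynomial in the input size multiplied by
$$\exp\left(O\left(\frac{\log^{p+1}(H/\epsilon)}{(\log\log (H/\epsilon))^{p}}\right)\right).$$
Under the *Exponential Time Hypothesis* (ETH), this exponent is optimal up to a constant factor, even when $\epsilon=1$ and the reward is the measurement itself. Both results are special cases of upper and lower bounds for general covariance functions $k$, which show that the cost of planning is governed by the numerical rank of the pointwise square $k^2$.

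## 1 Introduction

A robot that explores an unknown field must weigh the reward of each measurement against what the measurement teaches it. The GPP framework of Ling, Low, and Jaillet (2016) casts this trade-off as a Bayesian sequential decision problem covering criteria from *active learning* (AL) and *Bayesian optimization* (BO). Their main result (their Theorem 3) constructs an $\epsilon$-optimal policy from a search tree with $n$ sample measurements per move, at a cost containing the factor $n^H$. Earlier work responds to this cost in three ways.

**Other sampling schemes.** Kharkovskii, Ling, and Low (2020) use stochastic sampling and macro-actions to look further ahead. As with sparse sampling (Kearns, Mansour, and Ng 2002), the tree remains exponential in the number of stages. Multilevel Monte Carlo improves the dependence on $\epsilon$ at a fixed depth (Syed and Wang 2023; Yang et al. 2024), but these results do not remove the exponential dependence on the depth.

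**Weaker guarantees.** Regret bounds for myopic BO grow with $H$ (Srinivas et al. 2010). Submodular path planning admits logarithmic approximation ratios in quasi-polynomial time (Chekuri and Pál 2005). Neither gives an arbitrarily small loss against the optimal adaptive policy.

**Merging similar beliefs.** Hsu, Lee, and Rong (2007) solve discounted POMDPs approximately in time polynomial in a covering number of the reachable beliefs, and our algorithm follows their idea. Atanasov et al. (2014) prune nearly redundant covariance matrices in non-adaptive Gaussian sensing. Golowich, Moitra, and Rohatgi (2022) give quasi-polynomial planning, with an ETH lower bound, for finite POMDPs satisfying an observability condition. Their method forgets old observations, which remain informative in a static field. Directly gridding a *Gaussian process* (GP) belief takes time exponential in the number of locations.

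To our knowledge, no earlier $\epsilon$-optimal GPP algorithm is known to be subexponential in both the horizon and the number of locations. We prove a Lipschitz bound on the optimal value, in the posterior mean and precision jointly, whose constants are polynomial in $H$ (Section 2). It allows us to merge nodes of the search tree that agree at a few inducing locations, which gives our main result, Theorem 3 (Section 3).

We then show that the resulting running time is essentially the best possible (Section 4). Hardness of maximum entropy sampling is classical when the covariance matrix is part of the input (Ko, Lee, and Queyranne 1995). Our reductions work with a *fixed* covariance function, by making the robot store a solution of a hard problem in its own belief.

## 2 Gaussian Process Planning (GPP)

**Notations and Preliminaries.** Let $\mathcal S$ be a finite set of locations. From $s$, the robot may move to any location in a nonempty set $\mathcal A(s)\subseteq\mathcal S$. The field $\{Y_s\}$ is a GP with prior mean $\mu_s$ and covariance $k_{ss'}$. A visit to $s$ returns $Y_s$ plus independent Gaussian noise of positive variance. We choose units so that this variance is $1$, and fix an integer $\rho\ge1$ with $k_{ss}\le\rho$ for all $s$.

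A history $d$ at stage $t$ consists of the prior data $d_0$ followed by $t$ further observations. Its last location is the robot's current location $s_t$. Appending a measurement $z$ at $s$ gives $d\oplus(s,z)$.

**Modeling the Belief.** Choose feature vectors with $k_{ss'}=\phi_s^\top\phi_{s'}$, so that $Y_s=\mu_s+\phi_s^\top\theta$ with $\theta\sim\mathcal N(0,I)$. The matrices $\psi_s\triangleq\phi_s\phi_s^\top$, under the Frobenius inner product, are features of the kernel $k^2$ with entries $(k_{ss'})^2$.

Let $P_d$ be the sum of $\psi_s$ over all observations in $d$. Given $d$, the vector $\theta$ has covariance $C_d\triangleq(I+P_d)^{-1}$ and a mean that we denote by $\bar\theta_d$. A measurement at $s$ has predictive mean and variance
$$\mu_{s|d}=\mu_s+\phi_s^\top\bar\theta_d,\qquad \sigma^2_{s|d}=1+\phi_s^\top C_d\phi_s\in[1,1+\rho].$$
If $z=\mu_{s|d}+\sigma_{s|d}\,\xi$, we call $\xi$ the *innovation*. The belief is updated by
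$$P_{d\oplus(s,z)}=P_d+\psi_s,\qquad \bar\theta_{d\oplus(s,z)}=\bar\theta_d+\xi\, v_{d,s},\qquad v_{d,s}\triangleq C_d\phi_s/\sigma_{s|d}.\tag{1}$$
Since $C_d^2\preceq C_d$, we have $\|v_{d,s}\|\le1$.

**Lipschitz Continuous Reward Functions.** Moving from $s_t$ to $s$ and measuring $z$ earns $R_1(z)+R_2(z)+R_3$, where:

- $R_1$ is $\ell_1$-Lipschitz;
- the convolution $g_\sigma\triangleq R_2*\mathcal N(0,\sigma^2)$ is well defined and $\ell_2(\sigma)$-Lipschitz for every $\sigma>0$;
- $R_3=R_3(t,s_t,s,\sigma^2_{s|d})$ is $\ell_3$-Lipschitz in its last argument on $[1,1+\rho]$.

Fix an integer $\ell\ge\max\{1,\ell_1+\ell_2(1/2)+\ell_3\}$.

The first two conditions are those of Ling, Low, and Jaillet (2016). The third covers their examples: motion and sampling costs, the upper confidence term $\beta\sigma_{s|d}$, and the entropy $\frac12\log(2\pi e\sigma^2_{s|d})$. Their definition also permits an arbitrary function of the whole path. Such a function, given as a black box, can hide a prize on one of $2^H$ paths, so some restriction is necessary for subexponential time. For the same reason, we require $\mathcal S$ to be listed explicitly.

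The input size $\mathcal I$ counts $\mathcal S$, $\mathcal A$, the parameters, and the data. We assume that $k,\mu,R_1,g_\sigma,R_3$ can be evaluated to any requested number of bits in polynomial time.

**Problem Formulation.** Let $\bar R_t(d,s)$ be the expected immediate reward. With $V_H^*\triangleq0$ and $\xi\sim\mathcal N(0,1)$, the optimal values satisfy
$$V_t^*(d)=\max_{s\in\mathcal A(s_t)}Q_t^*(d,s),\qquad Q_t^*(d,s)=\bar R_t(d,s)+\mathbb E\,V^*_{t+1}\big(d\oplus(s,\mu_{s|d}+\sigma_{s|d}\xi)\big).\tag{2}$$
A policy $\pi$ with expected total rewards $V_0^\pi(d_0)$ is *$\epsilon$-optimal* if $V_0^*(d_0)-V_0^\pi(d_0)\le\epsilon$. Throughout, $0<\epsilon\le1$ and
$$T\triangleq16\,\ell\rho H/\epsilon .$$

For histories $d,d'$ with the same stage $t$ and the same current location, define
$$a(d,d')\triangleq\max_{s\in\mathcal S}|\mu_{s|d}-\mu_{s|d'}|,\qquad b(d,d')\triangleq\rho\,\|P_d-P_{d'}\|_F.$$

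**Lemma 1.** $|\bar R_t(d,s)-\bar R_t(d',s)|\le\ell\,\big(a(d,d')+b(d,d')\big)$.

**Theorem 1 (Lipschitz Continuity in the Belief).**
$$|V_t^*(d)-V_t^*(d')|\le\ell\,\big((H-t)\,a(d,d')+\rho(H-t)^2\,b(d,d')\big).$$

Both proofs are in Appendix A. The corresponding theorem of Ling, Low, and Jaillet (2016) compares two histories along the same path. Theorem 1 also compares different paths, as merging requires. Together with (1), it gives the following.

**Corollary 1.** *The map $\xi\mapsto V^*_{t+1}(d\oplus(s,\mu_{s|d}+\sigma_{s|d}\xi))$ is $\ell H\sqrt\rho$-Lipschitz.*

## 3 $\epsilon$-Optimal GPP with Merged Beliefs

The algorithm summarizes $\bar\theta_d$ at inducing locations for $k$, and $P_d$ at inducing locations for $k^2$. The following quantity controls how many locations are needed.

**Definition 1.** A set $U$ of locations is *$\delta$-independent* for a kernel if the feature of each $u\in U$ is at distance at least $\delta$ from the span of the features of $U\setminus\{u\}$. The *numerical rank* $r_k(\delta)$ is the largest size of a $\delta$-independent set for $k$.

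When $k$ is defined on a box containing $\mathcal S$, we take the rank over the whole box.

**Lemma 2.** *Let $0<\delta<1$. Then $r_k(\delta)\le r_{k^2}(\delta^2)$. For either of the kernels $k$ and $k^2$, one can find in time polynomial in $\mathcal I$ and $\log(1/\delta)$ a $\delta$-independent set $U\subseteq\mathcal S$ such that the feature of every $s\in\mathcal S$ is within $2\delta$ of the span of the features of $U$.*

**Lemma 3.** *Fix a box with nonempty interior in $\mathbb R^p$ and a squared exponential covariance function $k$. As $\delta\to0$, both $r_k(\delta)$ and $r_{k^2}(\delta)$ are*
$$\Theta\left(\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{p}\right).$$

The proofs are in Appendix B. Lemma 2 uses a volume-increasing local search like that of Awerbuch and Kleinberg (2004). Estimates of the type in Lemma 3 are known for covering numbers (Kühn 2011) and information gain (Iwazaki 2026; Janz, Akhavan, and Tsybakov 2026).

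**Deterministic Sampling.** Set
$$\lambda\triangleq\frac{\epsilon}{H(H+1)},\quad \eta\triangleq\frac{\lambda}{8\ell\rho H},\quad \tau\triangleq\Big\lceil\sqrt{2\ln(1/\eta)}\Big\rceil,\quad n\triangleq2+\Big\lceil\frac\tau\eta\Big\rceil,\quad \delta\triangleq\frac{\lambda}{8(\tau+3)\ell\rho^2H^3}.$$
These satisfy $\delta\ge T^{-6}$ and $n\le T^{O(1)}$.

We use the partition of Ling, Low, and Jaillet (2016). Cut $[-\tau,\tau]$ into $n-2$ equal intervals represented by their midpoints, and represent the two tails by $\pm\tau$. Call these points $\xi^i$, and let $w^i$ be the standard normal masses of the corresponding intervals. For a history $d$ and a move $s$, let $z^i$ be a multiple of $\eta$ within $\eta$ of $\mu_{s|d}+\sigma_{s|d}\xi^i$. The histories $d\oplus(s,z^i)$ are the *children* of $d$.

**Merging.** Apply Lemma 2 to $k$ and $k^2$ to get sets $U_1$ and $U_2$, and put $D\triangleq|U_1|+|U_2|$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\operatorname{span}\{\phi_u\}_{u\in U_1}$ and $\operatorname{span}\{\psi_u\}_{u\in U_2}$.

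The search is rooted at the robot's actual history $d^\circ$. For an extension $d$ of $d^\circ$, let
$$x(d)\triangleq\big(\Pi_1(\bar\theta_d-\bar\theta_{d^\circ}),\ \Pi_2(P_d-P_{d^\circ})\big)\in\mathbb R^D,$$
written in fixed orthonormal coordinates. No explicit features are needed to compute $x(d)$. The inner products of its two parts with $\phi_u$ and $\psi_u$ are $\mu_{u|d}-\mu_{u|d^\circ}$ and $\sum_j k_{us_j}^2$, where the sum runs over the visits after $d^\circ$. Multiplying by the inverse Cholesky factors of the two Gram matrices gives the coordinates.

The *key* of $d$ consists of its current location and a rounding of $x(d)$ to the lattice $(\delta/\sqrt D)\mathbb Z^D$, with error at most $\delta/\sqrt D$ per coordinate. If $D=0$, the key is just the location. The algorithm has two passes.

1. *Forward pass.* Start by retaining $d^\circ$. At each later stage, generate all children of the histories retained at the previous stage, and retain one child for each key that occurs. Write $[d]$ for the retained history with the same stage and key as $d$.
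2. *Backward pass.* Set $V_H^\epsilon\triangleq0$. At each retained history compute
$$Q_t^\epsilon(d,s)\approx\bar R_t(d,s)+\sum_{i}w^i\,V^\epsilon_{t+1}\big([d\oplus(s,z^i)]\big),\qquad V_t^\epsilon(d)\triangleq\max_{s\in\mathcal A(s_t)}Q_t^\epsilon(d,s),\tag{3}$$
where $\approx$ allows a numerical error of at most $\eta$.

At every time step, the policy $\pi^\epsilon$ runs this algorithm from its current history $d^\circ$ and makes a move maximizing $Q^\epsilon_t(d^\circ,\cdot)$.

**Performance Guarantee.** Sampling and merging each contribute an error of at most $\lambda/2$ per stage.

**Theorem 2.** *For every root, every retained history $d$ at a stage $t<H$, and every move $s$,*
$$|Q_t^\epsilon(d,s)-Q_t^*(d,s)|\le\lambda(H-t).$$

Its proof is in Appendix C. Counting the keys then gives the main result, proved in Appendix D.

**Theorem 3.** *For every covariance function $k$, the policy $\pi^\epsilon$ satisfies $V_0^*(d_0)-V_0^{\pi^\epsilon}(d_0)\le\epsilon$. Each of its moves is computed deterministically in time*
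$$\operatorname{poly}(\mathcal I)\cdot T^{\,O(1+r_{k^2}(T^{-12}))}.$$

By Lemma 3, this specializes as follows.

**Corollary 2.** *For a fixed squared exponential covariance function on a fixed box in $\mathbb R^p$, the time is $\operatorname{poly}(\mathcal I)\cdot e^{O(\Gamma_p(T))}$, where*
$$\Gamma_p(T)\triangleq\frac{(\log T)^{p+1}}{(\log\log T)^p}.$$

*Remark 1.* The bound is polynomial in the number of locations, the number of available moves, and the amount of prior data. For a kernel of fixed finite rank, it is also polynomial in $H/\epsilon$.

*Remark 2.* Storing $P_d$ as a matrix on $U_1$ would take about $r_k^2$ coordinates. The second inducing set reduces this to $r_{k^2}$, which has the same order as $r_k$ for the squared exponential kernel. This saving is what makes Corollary 2 tight.

*Remark 3.* The improvement concerns long horizons. For fixed $H$ and $\epsilon\to0$, the tree-based bounds are polynomial in $1/\epsilon$, whereas the bound of Corollary 2 is not.

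## 4 Lower Bounds and Discussion

Call $k$ *regular* if it is defined on a box with nonempty interior in $\mathbb R^p$, can be evaluated at rational points in polynomial time, and has a Hölder continuous feature map. Squared exponential kernels with rational hyperparameters are regular. Constants in this section may depend on $k$ and the box.

**Theorem 4.** *Fix a regular $k$. Suppose we are given a graph on $N$ vertices, an integer $m\ge2$, a rational $\delta\in(0,1)$, and a set $U$ of $2m+1$ rational points. Let $X\triangleq3^{\lceil N/m\rceil}m/\delta$. Consider two cases:*

*(a) **AL.** $U$ is $\delta$-independent for $k^2$, and the reward is the entropy $\frac12\log(2\pi e\sigma^2_{s|d})$ minus a sampling cost.*

*(b) **BO.** $U$ is $\delta$-independent for $k$, the reward is the measurement $z$, and $\epsilon=1$.*

*In either case, in time polynomial in $X$ and the input length, one can either establish that the graph is not 3-colorable or construct a GPP instance with the following properties. It has covariance $k$, zero prior mean, and $H,|\mathcal S|,|d_0|,1/\epsilon\le X^{O(1)}$. It has two possible first moves,* play *and* quit. *The difference $Q_0^*(d_0,\mathrm{play})-Q_0^*(d_0,\mathrm{quit})$ is at least $6\epsilon$ if the graph is 3-colorable, and at most $-6\epsilon$ otherwise.*

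Its proof is in Appendix E. The robot records the coloring of a group of vertices through the number of measurements it takes near a point of $U$. It must later restate these colorings in compatible pairs, and the rewards penalize any change. Each group holds about $N/m$ vertices, which is what yields the correct exponent.

We use one published result: ETH implies that, for some $c_0>0$, 3-colorability of $N$-vertex graphs cannot be decided in time $O(2^{c_0N})$ (Impagliazzo, Paturi, and Zane 2001).

**Theorem 5.** *Assume ETH. Let $k$ be regular, with $r_k(\delta)\to\infty$ as $\delta\to0$. There is $c>0$ such that no deterministic algorithm always finds the first move of an $\epsilon$-optimal policy in time*

*(a) $\operatorname{poly}(\mathcal I)\cdot T^{\,c\,r_{k^2}(T^{-c})}$ for the AL reward of Theorem 4;*

*(b) $\operatorname{poly}(\mathcal I)\cdot T^{\,c\,r_{k}(T^{-c})}$ for the BO reward with $\epsilon=1$ and zero prior mean.*

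Its proof is in Appendix F. For every such kernel, Theorems 3 and 5(a) match up to replacing $T$ by a fixed power of $T$. For the squared exponential kernel, Lemma 3 shows that this replacement changes the exponent only by a constant factor.

**Corollary 3.** *Assume ETH, and fix $p\ge1$ and a regular squared exponential covariance function. For some $c>0$, no deterministic algorithm always finds the first move of a $1$-optimal BO policy in time $\operatorname{poly}(\mathcal I)\cdot e^{c\,\Gamma_p(T)}$.*

*Remark 4.* On the instances of Theorem 4, a randomized planner with expected loss at most $\epsilon$ makes the better first move with probability at least $5/6$. The lower bounds therefore extend to randomized planners under randomized ETH.

*Remark 5.* The reductions choose the locations and the sets $\mathcal A(s)$ freely, as the GPP framework allows. They do not settle the special case of a uniform grid with four moves per location.

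## 5 Conclusion

An $\epsilon$-optimal GPP policy for a squared exponential field can be computed in time quasi-polynomial in $H/\epsilon$, and ETH rules out more than a constant-factor improvement in the exponent. For general covariance functions, the cost is determined by the numerical rank of $k^2$. These results are asymptotic, and we have not optimized the constants or evaluated the algorithm empirically. Two questions remain open: the exact exponents for kernels of finite smoothness, and the complexity of planning on a uniform grid.

## A Proofs of Lemma 1 and Theorem 1

Write $a=a(d,d')$ and $b=b(d,d')$. We have $C_d-C_{d'}=C_d(P_{d'}-P_d)C_{d'}$, and both covariances have operator norm at most $1$. So, for all locations $x,s$,
$$|\phi_x^\top(C_d-C_{d'})\phi_s|\le b,\qquad\text{and in particular}\qquad|\sigma^2_{s|d}-\sigma^2_{s|d'}|\le b.\tag{4}$$

*Proof of Lemma 1.* The function $f\triangleq(R_1+R_2)*\mathcal N(0,1/4)$ is $(\ell_1+\ell_2(1/2))$-Lipschitz, and
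$$\bar R_t(d,s)=\mathbb E f\Big(\mu_{s|d}+\xi\sqrt{\sigma^2_{s|d}-1/4}\Big)+R_3.$$
The map $y\mapsto\sqrt{y-1/4}$ is $1$-Lipschitz on $[1,\infty)$, and $\mathbb E|\xi|\le1$. The lemma follows from (4). $\square$

*Proof of Theorem 1.* Predictive variances are at least $1$, so (4) gives $|1/\sigma_{s|d}-1/\sigma_{s|d'}|\le b/2$. Hence
$$|\phi_x^\top(v_{d,s}-v_{d',s})|\le b+\rho b/2\le2\rho b.$$
Extend $d$ and $d'$ by the same move and the same innovation $\xi$. By (1), $b$ is unchanged and $a$ grows by at most $2\rho b|\xi|$.

We use induction on $h=H-t$. The case $h=0$ is trivial. For $h\ge1$, Lemma 1 and (2) give
$$|Q_t^*(d,s)-Q_t^*(d',s)|\le\ell(a+b)+\ell\big((h-1)(a+2\rho b)+\rho(h-1)^2b\big)\le\ell(ha+\rho h^2b).$$
Both histories have the same available moves, so taking maxima completes the proof. $\square$

## B Proofs of Lemmas 2 and 3

The following facts hold for any kernel with features $\phi$. A set $U$ is $\delta$-independent exactly when there are *dual vectors* $f_u$ with $\|f_u\|\le1/\delta$ and $\langle f_u,\phi_{u'}\rangle=\mathbf 1\{u=u'\}$ for $u,u'\in U$. For such a set, with Gram matrix $K_U$,
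$$\Big\|\sum_{u\in U}c_u\phi_u\Big\|\ge\delta\max_u|c_u|,\qquad (K_U^{-1})_{uu}\le\delta^{-2}.\tag{5}$$
The first inequality follows by pairing with $f_u$. The second holds because $1/(K_U^{-1})_{uu}$ is the squared distance in Definition 1.

Next, suppose that every feature is within $\alpha$ of a subspace of dimension at most $J$. Then
$$r_k(\delta)>J\quad\Longrightarrow\quad\delta\le(J+1)\alpha.\tag{6}$$
Indeed, take a $\delta$-independent set of $J+1$ points. The projections of their features satisfy a linear relation with $\max_u|c_u|=1$, so $\|\sum c_u\phi_u\|\le(J+1)\alpha$. Now apply (5).

*Proof of Lemma 2.* If $f_u$ are dual vectors for $\phi$, then $f_uf_u^\top$ are dual vectors for $\psi$ of norm at most $\delta^{-2}$. This proves the rank inequality.

For the algorithm, start with $U=\emptyset$ and estimate all squared distances to within $\delta^2/4$. Repeat the following steps while either applies:

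- Add a location whose estimated squared distance from the span of $U$ exceeds $3\delta^2$.
- Delete a member whose estimated squared distance from the span of the others is below $5\delta^2/4$.

Adding a location multiplies $\det K_U$ by the true squared distance, and deleting one divides by it. So each step multiplies $\det K_U/(2\delta^2)^{|U|}$ by at least $4/3$. This quantity starts at $1$ and is at most $(\rho/\delta)^{2|\mathcal S|}$ by Hadamard's inequality. Hence there are $O(|\mathcal S|\log(\rho/\delta))$ steps.

Throughout, $\det K_U\ge\delta^{2|\mathcal S|}$, so polynomially many bits suffice for the estimates. At termination, each member has squared distance at least $\delta^2$ from the span of the others, and each location has squared distance at most $13\delta^2/4$ from the span of $U$. $\square$

*Proof of Lemma 3.* Since $k^2$ is also squared exponential, it suffices to treat $k$. Divide the coordinates by the length-scales. Then $k(x,x')=\sigma_y^2e^{-\|x-x'\|^2/2}$ on a box where $\|x\|\le L$ for a constant $L$. It has the features
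$$\phi_\nu(x)=\sigma_ye^{-\|x\|^2/2}x^\nu/\sqrt{\nu!},\qquad\nu\in\mathbb N^p.$$
At most $j^p$ coordinates have $|\nu|<j$. The remaining coordinates have squared norm
$$\sigma_y^2e^{-\|x\|^2}\sum_{i\ge j}\|x\|^{2i}/i!\le\sigma_y^2L^{2j}/j!.$$
For some $j=O(\log(1/\delta)/\log\log(1/\delta))$, we have $(j^p+1)\sigma_yL^j/\sqrt{j!}<\delta$. Then $r_k(\delta)\le j^p$ by (6).

For the lower bound, take a uniform grid with $j$ points per axis. The Lagrange polynomial $\sum_\nu c_\nu x^\nu$ of a grid point $u$ is a product of $p(j-1)$ affine factors with coefficients $O(j)$. So $\sum_\nu|c_\nu|\le j^{O(j)}$, and $\nu!\le j^{pj}$ whenever $c_\nu\neq0$. The vector with coordinates $\sigma_y^{-1}e^{\|u\|^2/2}c_\nu\sqrt{\nu!}$ is a dual vector for $u$ of norm at most $j^{O(j)}$. The $j^p$ grid points are therefore $\delta$-independent for some $j=\Omega(\log(1/\delta)/\log\log(1/\delta))$. $\square$

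## C Proof of Theorem 2

**Error from merging.** Every generated history extends $d^\circ$ by at most $H$ observations, each with an innovation of size at most $\tau+1$. By (1),
$$\|\bar\theta_d-\bar\theta_{d^\circ}\|\le H(\tau+1),\qquad\|P_d-P_{d^\circ}\|_F\le H\rho.\tag{7}$$
Let $d,d'$ have the same stage and key, so that $\|x(d)-x(d')\|\le2\delta$. Split $\phi_s$ into $\Pi_1\phi_s$ and a remainder of norm at most $2\delta$. This gives
$$a(d,d')\le2\sqrt\rho\,\delta+4H(\tau+1)\delta.$$
The matrix $P_d-P_{d'}$ is a signed sum of at most $2H$ features $\psi_s$, each within $2\delta$ of the range of $\Pi_2$. Its projection onto that range has norm at most $2\delta$. Hence $b(d,d')\le\rho(2\delta+4H\delta)\le6\rho H\delta$. By Theorem 1,
$$|V_t^*(d)-V_t^*(d')|\le4(\tau+3)\ell\rho^2H^3\delta=\lambda/2.\tag{8}$$

**Error from sampling.** Replacing $\xi$ by the representative $\xi^i$ of its interval changes it, in expected absolute value, by at most
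$$\frac{\tau}{n-2}+\mathbb E(|\xi|-\tau)_+\le\eta+\sqrt{2/\pi}\,e^{-\tau^2/2}\le2\eta.$$
Rounding $z^i$ changes the innovation by at most a further $\eta$, since $\sigma_{s|d}\ge1$. By Corollary 1,
$$\Big|Q_t^*(d,s)-\bar R_t(d,s)-\sum_iw^iV_{t+1}^*(d\oplus(s,z^i))\Big|\le3\eta\ell H\sqrt\rho.$$
Adding the numerical error in (3) gives at most $4\ell\rho H\eta=\lambda/2$.

**Main proof.** Suppose that $|V^\epsilon_{t+1}-V^*_{t+1}|\le\lambda(H-t-1)$ at all retained histories of stage $t+1$. This holds when $t+1=H$. The sampling bound, (8), and $\sum_i w^i=1$ give
$$|Q_t^\epsilon(d,s)-Q_t^*(d,s)|\le\lambda/2+\lambda/2+\lambda(H-t-1)=\lambda(H-t).$$
Taking maxima over $s$ gives the hypothesis at stage $t$. $\square$

## D Proof of Theorem 3

**Loss.** Theorem 2 applies with any actual history $d_t$ as the root. Therefore
$$V_t^*(d_t)-Q_t^*(d_t,\pi^\epsilon(d_t))\le2\lambda(H-t).$$
Take expectations under $\pi^\epsilon$ and sum over $t$. By (2), the left side telescopes to $V_0^*(d_0)-V_0^{\pi^\epsilon}(d_0)$. The right side sums to $\lambda H(H+1)=\epsilon$.

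**Time.** By (7), $\|x(d)\|\le H(\tau+1+\rho)\le1/\delta$. The integer vector specifying the lattice point of a key thus has Euclidean norm at most $2\sqrt D\delta^{-2}$, and hence $1$-norm at most $2D\delta^{-2}$. The number of such vectors is at most
$$2^D\binom{\lfloor2D\delta^{-2}\rfloor+D}{D}\le(17\delta^{-2})^D.$$
So each stage retains at most $|\mathcal S|(17\delta^{-2})^D$ histories, each with at most $n|\mathcal S|$ children.

Each child takes time polynomial in $\mathcal I$ and $T$. Its posterior is computed directly from its history, so numerical errors in beliefs do not accumulate. The matrices to be inverted either dominate $I$ or are controlled by (5). The sample measurements, keys, and values need only inverse-polynomial accuracy, and the contribution of $R_1$ to $\bar R_t$ is found by one-dimensional quadrature.

Finally, $\delta\ge T^{-6}$, and Lemma 2 gives $D\le r_k(\delta)+r_{k^2}(\delta)\le2r_{k^2}(T^{-12})$. $\square$

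## E Proof of Theorem 4

We begin with a standard grouping step (see Lokshtanov, Marx, and Saurabh 2011). Add isolated vertices and split the graph into $m$ groups of $\lceil N/m\rceil$ vertices. Number the colorings of each group $1,\dots,q$, where $q\triangleq3^{\lceil N/m\rceil}$. For $i<i'$, let $E_{ii'}$ be the set of pairs of colorings that together properly color groups $i$ and $i'$. If some $E_{ii'}$ is empty, report that the graph is not 3-colorable.

After *play*, the robot passes through the following rounds in a fixed order.

- In *writing round* $i$, for $i=1,\dots,m$, it chooses $x_i\in\{1,\dots,q\}$.
- Then, in one *checking round* for each pair $i<i'$, it chooses $(y,y')\in E_{ii'}$. It *claims* $y$ for group $i$ and then $y'$ for group $i'$.

Let $y_{ij}$ be the $j$-th claim for group $i$, where $1\le j\le m-1$. A run is *consistent* if $y_{ij}=x_i$ for all $i,j$. A consistent run exists exactly when the graph is 3-colorable.

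Call the points of $U$ *sites*. Each choice will prescribe a sequence of visits to sites. We realize the choices as parallel branches of a directed graph, which defines $\mathcal A$. Each vertex of this graph is a separate rational location, called a *copy* of its site, whose feature $\phi$ is within $\zeta$ of that of the site. We will take $1/\zeta$ to be an integer of size $X^{O(1)}$. Hölder continuity provides enough distinct copies using $O(\log X)$ additional bits each.

The sites themselves also belong to $\mathcal S$, and the robot starts at a site $u_0$. Locations without a successor receive a self-loop.

### E.1 The AL reward

We test consistency by sums and sums of squares. This device goes back to Behrend (1946), and related encodings appear in the reductions of Abboud et al. (2019).

Name the sites $u_0,u_1,\dots,u_m,u'_1,\dots,u'_m$. The prior data are one measurement at $u_0$.

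- Writing $x$ for group $i$ visits $u_i$ exactly $(m-1)(q-x)$ times and $u_i'$ exactly $(m-1)(q^2-x^2)$ times.
- Claiming $y$ for group $i$ visits $u_i$ exactly $y$ times and $u_i'$ exactly $y^2$ times.

Pad every round to length $2mq^2$ with visits to $u_0$, and let $H$ be the total length. The visit counts $w$ of a run satisfy
$$w_{u_i}=(m-1)q+\sum_j(y_{ij}-x_i),\qquad w_{u'_i}=(m-1)q^2+\sum_j(y_{ij}^2-x_i^2).$$
Let $w^*$ have entries $(m-1)q$ at each $u_i$ and $(m-1)q^2$ at each $u_i'$, with the nonnegative remainder of $H$ at $u_0$. Since
$$\sum_j(y_{ij}-x_i)^2=\sum_j(y_{ij}^2-x_i^2)-2x_i\sum_j(y_{ij}-x_i),$$
a run is consistent exactly when $w=w^*$.

First identify each copy with its site. By the matrix determinant lemma, the total entropy reward is a constant plus
$$F(w)\triangleq\tfrac12\log\det\Big(I+\psi_{u_0}+\sum_uw_u\psi_u\Big).$$
Charge the sampling cost $c_u\triangleq\partial F(w^*)/\partial w_u\ge0$ for each visit to $u$.

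Suppose $w\ne w^*$, and put $M\triangleq\sum_u(w_u-w_u^*)\psi_u$. The counts are integers, so (5) applied to $k^2$ gives $\|M\|_F\ge\delta$. Along the segment from $w^*$ to $w$, the second derivative of $F$ is $-\frac12\operatorname{tr}(CMCM)$, where $C$ is the inverse of the matrix inside the determinant. We have $C\succeq(1+\rho(H+1))^{-1}I$, so Taylor's theorem gives
$$F(w)-c^\top w\le F(w^*)-c^\top w^*-g,\qquad g\triangleq\frac{\delta^2}{4(1+\rho(H+1))^2}.$$
Let *quit* lead to a single path with counts $w^*$ and an additional cost $g/2$ at its first location. Then *play* is better by $g/2$ if the graph is 3-colorable, and worse by at least $g/2$ otherwise.

Now restore the copies. Up to a constant, the entropy reward of a path is $\frac12\log\det(I+K)$, where $K$ is the Gram matrix of its $H+1$ locations. Each entry of $K$ changes by at most $2\sqrt\rho\zeta$, so this reward changes by at most $(H+1)^2\sqrt\rho\zeta$. Rounding the costs to within $\zeta$ adds at most $H\zeta$.

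Choose $\zeta$ so that the total change is at most $g/16$, and set $\epsilon\triangleq g/16$. Rewards do not depend on measurements, so optimal values are maxima over paths. The remaining gap is at least $g/2-g/8=6\epsilon$. $\square$

### E.2 The BO reward

Here the variance does not appear in the reward. We make it matter through a quadratic scoring rule (Brier 1950). The use of such rules to elicit answers to hard problems is due to Azar and Micali (2012).

**An idealized field.** Use $m+2$ of the sites, named $u_0,u_*,u_1,\dots,u_m$. Put
$$B\triangleq10(q+m)^6,\qquad A\triangleq20mB^2,\qquad\Delta(x)\triangleq\frac1x-\frac1{x+1},$$
and let $W$ be a large integer. In the idealized field, each copy has the same value as its site, and
$$Y_{u_0}=0,\qquad Y_{u_*}=-1/W,\qquad Y_{u_i}=\Theta_i/W,$$
where $\Theta_1,\dots,\Theta_m$ are independent standard normal variables.

Let $e_i$ and $\omega_i$ be the current posterior mean and precision of $\Theta_i$. Each visit to $u_i$ raises $\omega_i$ by $W^{-2}$, and other visits change neither quantity. Under every policy, $e_i$ and $e_i^2+1/\omega_i$ are martingales with means $0$ and $1$, because they are the conditional expectations of $\Theta_i$ and $\Theta_i^2$. All stopping times below are bounded.

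**The routes.** We use two operations.

- *Pay $c$:* visit $u_*$ exactly $\lceil cW\rceil$ times. The expected reward is within $1/W$ of $-c$.
- *Bet on $i$ with weight $c\in[1,B]$:* choose an integer $\alpha$ with $|\alpha|\le AW$, pay $\alpha^2/(4cW^2)$, and visit $u_i$ exactly $AW+\alpha$ times.

Apart from rounding the payment, the conditional expected reward of a bet is
$$Ae_i+c\,e_i^2-\frac{(\alpha/W-2ce_i)^2}{4c}.\tag{9}$$
Call the last fraction the *loss* of the bet. For the best $\alpha$,
$$|\alpha/W-2ce_i|\le1/W+(2c|e_i|-A)_+\le1/W+(2Be_i)^2/A.$$
Since $\mathbb Ee_i^4\le3$, the expected loss is then at most $1/(2W^2)+24B^4/A^2$.

To *write* $x$ for group $i$, the robot pays
$$B\sum_{j=1}^{m-1}\Big(1-\frac1{x+j}+\frac12\Delta(x+j)^2\Big)\tag{10}$$
and visits $u_i$ exactly $xW^2$ times.

To make $y$ its $j$-th *claim* for group $i$, the robot does the following, with $\gamma\triangleq\Delta(y+j)$:

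1. Pay $B\gamma^2/2$.
2. Bet on $i$ with weight $B(1-\gamma)$.
3. Visit $u_i$ exactly $W^2$ times.
4. Bet on $i$ with weight $B\gamma$.

Both weights lie in $[1,B]$ because $(q+m)^{-2}\le\gamma\le1/6$.

The route *quit* pays $10$. Every branch begins with a copy of $u_0$, and every route ends at a copy of $u_0$ with a self-loop. Let $H$ be the length of the longest route. Both $H$ and $|\mathcal S|$ are at most $X^{O(1)}W^2$, with an exponent independent of $W$.

**Values in the idealized field.** Fix any policy that plays. The visits to $u_i$ in a writing round have expected reward zero, because $e_i=0$ when $x_i$ is chosen. By optional stopping, the visits in step 3 and the terms $Ae_i$ in (9) also contribute zero.

Consider the $j$-th claim for group $i$. Let $(e,\omega)$ and $(e',\omega')$ be the values of $(e_i,\omega_i)$ at the starts of its two bets. The number $\gamma$ is known by the first of these times, so the second martingale gives
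$$\mathbb E\big[(1-\gamma)e^2+\gamma e'^2\big]=\mathbb E\Big[1-\frac{1-\gamma}{\omega}-\frac{\gamma}{\omega'}\Big].\tag{11}$$
All bets on $i$ together add at most $4mA/W$ to its precision. Hence $\omega$ and $\omega'$ exceed $x_i+j$ and $x_i+j+1$, respectively, by at most this amount. Up to an error of $4mA/W$, the right side of (11) is therefore
$$\mathbb E\Big[1-\frac1{x_i+j}+\gamma\,\Delta(x_i+j)\Big].$$
Multiply by $B$, and subtract the payment in step 1 and the $j$-th term of (10). What remains is $-\frac B2\mathbb E(\Delta(x_i+j)-\gamma)^2$.

There are at most $m^2$ claims and $3m^2$ payments. So the value of the policy is within $(3m^2+4m^3AB)/W$ of
$$-\frac B2\,\mathbb E\sum_{i,j}\big(\Delta(x_i+j)-\Delta(y_{ij}+j)\big)^2-\mathbb E[\text{total loss of the bets}].\tag{12}$$
Take $W$ large enough that this error is at most $1/4$.

If the graph is 3-colorable, the robot can follow a consistent run and bet optimally. Its at most $2m^2$ bets lose at most $m^2/W^2+48/400<1/4$ in expectation. So *play* has value at least $-1/2$.

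Otherwise, every run has some $y_{ij}\ne x_i$. The identity $\Delta(x)-\Delta(x+1)=2/(x(x+1)(x+2))$ shows that the corresponding difference in (12) has size at least $2/(q+m)^3$. So *play* has value at most $-20+1/4$. In both cases, *quit* has value $-10$.

**Realizing the field with covariance $k$.** It remains to choose prior data under which every policy has value within $1$ of its idealized value.

Let $K$ be the Gram matrix of the $m+2$ sites. By (5), $\|K^{-1}\|\le(m+2)/\delta^2$. The prior data contain $W^2$ measurements at each of $u_1,\dots,u_m$, and $\zeta^{-2}$ measurements at each of $u_*$ and $u_0$. Let $\Lambda$ be the diagonal matrix of these counts. Let $h$ be the vector equal to $-1/W$ at $u_*$ and zero elsewhere. All prior measurements at $u$ have the value $\bar z_u$, where $\bar z$ is a rational vector within $\zeta$ of $h+\Lambda^{-1}K^{-1}h$.

The posterior mean at the sites is $K(K+\Lambda^{-1})^{-1}\bar z$, which is within $X^{O(1)}\zeta$ of $h$. The vector $\bar\theta_{d_0}$ lies in the span of the site features, so $\|\bar\theta_{d_0}\|\le X^{O(1)}$. These exponents do not depend on $W$ or $\zeta$.

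Let $Y$ denote the field conditioned on $d_0$. Define a field $Y'$ that is constant on each site and its copies. It equals $0$ for $u_0$, $-1/W$ for $u_*$, and $Y_{u_i}-\mathbb EY_{u_i}$ for $u_i$.

For a copy $s$ of $u$, we have $\mathbb E(Y_s-Y_u)^2\le\zeta^2(1+\|\bar\theta_{d_0}\|^2)$. The posterior variances are at most $\zeta^2$ at $u_0$ and $u_*$, and at most $W^{-2}$ at the other sites. Consequently,
$$\mathbb E\|Y-Y'\|_\infty^2\le|\mathcal S|X^{O(1)}\zeta^2,\qquad\mathbb E\|Y'\|_\infty^2\le(m+1)/W^2\le1.$$

Fix a policy, and let $G(y)$ be its expected total rewards when the field is the fixed vector $y$. Then $|G(y)|\le H\|y\|_\infty$. Under two fields $y,y'$, the laws of the $H$ observations have relative entropy at most $H\|y-y'\|_\infty^2/2$. Pinsker's inequality gives
$$|G(y)-G(y')|\le\|y-y'\|_\infty\big(H+H^{3/2}\|y'\|_\infty\big).$$
By Cauchy–Schwarz,
$$|\mathbb EG(Y)-\mathbb EG(Y')|\le H^{3/2}|\mathcal S|^{1/2}X^{O(1)}\zeta.\tag{13}$$

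Finally, compare $Y'$ with the idealized field $Y''$. The vector $(Y'_{u_i})_{i=1}^m$ is centered Gaussian with precision $W^2I+J$, where $J^{-1}$ is the covariance at these sites given only the measurements at $u_0$ and $u_*$. This covariance dominates the covariance given the exact values at $u_0$ and $u_*$, whose inverse is a principal submatrix of $K^{-1}$. So $\operatorname{tr}J\le m/\delta^2$ by (5).

Let $\kappa_1,\dots,\kappa_m\ge0$ be the eigenvalues of $J/W^2$, and assume $m\le(\delta W)^2$. The $\chi^2$-divergence of the law of $Y'$ from that of $Y''$ is
$$\prod_i\frac{1+\kappa_i}{\sqrt{1+2\kappa_i}}-1\le e^{\sum_i\kappa_i^2/2}-1\le\Big(\frac m{\delta^2W^2}\Big)^2.$$
Using Cauchy–Schwarz again, together with $H\le X^{O(1)}W^2$,
$$|\mathbb EG(Y')-\mathbb EG(Y'')|\le\frac m{\delta^2W^2}\cdot\frac{H\sqrt{m+1}}W\le\frac{X^{O(1)}}W.\tag{14}$$

Choose $W=X^{O(1)}$ to meet the earlier requirements and make (14) at most $1/2$. Then choose $1/\zeta=X^{O(1)}$ to make (13) at most $1/2$. Every policy now has value within $1$ of its idealized value. The gap between *play* and *quit* therefore keeps its sign and exceeds $6$ in absolute value. $\square$

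## F Proof of Theorem 5

Let $r$ denote $r_{k^2}$ in case (a) and $r_k$ in case (b). Independence and features refer to the same kernel as $r$. In both cases the feature map is Hölder continuous, and $r(\delta)\to\infty$ by the hypothesis and Lemma 2.

**Finding independent sets.** The features of a $\delta$-independent set are $\delta$-separated. By Hölder continuity, there is an integer $c_1$ with $r(\delta)\le\delta^{-c_1}$ for all $\delta\le1/2$.

For an integer $j\ge1$, put $\delta=2^{-j}$ and $\delta'=\delta^{c_1+1}/4$. Take a rational grid of $2^{O(j)}$ points such that every feature is within $\delta'$ of the feature of a grid point. Applying Lemma 2 to this grid gives, in time $2^{O(j)}$, a $\delta'$-independent set $U_j$ whose span is within $3\delta'$ of every feature.

We have $|U_j|\ge r(2^{-j})$. Otherwise $|U_j|+1\le\delta^{-c_1}$, and (6) would give $\delta\le3\delta'\delta^{-c_1}=3\delta/4$.

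**Deciding 3-colorability.** Given a graph on $N$ vertices, find the least $j$ with $j|U_j|\ge N$. As $N\to\infty$, we have $j\to\infty$. We also have $j=o(N)$, because $r$ is unbounded.

For large $N$, apply Theorem 4 with parameter $\delta'$ to $2m+1$ points of $U_j$, where $m=\lfloor(|U_j|-1)/2\rfloor$. Since $N/m=O(j)$ and $m\le2^{O(j)}$, we get $X\le2^{O(j)}$. The construction therefore takes time $2^{o(N)}$, and it either settles the question or gives an instance with $\mathcal I,T\le2^{c_2j}$ for a constant $c_2$. The first move of any $\epsilon$-optimal policy for this instance decides 3-colorability.

Let $c\le1/(2c_2)$. Then $T^{-c}\ge2^{-(j-1)}$ for $j\ge2$, and the minimality of $j$ gives
$$r(T^{-c})\le|U_{j-1}|<N/(j-1).$$
A planner running in time $\operatorname{poly}(\mathcal I)\,T^{c\,r(T^{-c})}$ would thus decide 3-colorability in time $2^{2cc_2N+o(N)}$. For $c<c_0/(2c_2)$, this contradicts ETH. $\square$
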